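# METRIC EXTREMAL CHARACTERIZATIONS OF ASPLUND SPACES AND OF THE SZLENK INDEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We formulate an extremal principle that involves only distances and real Lipschitz functions, and we prove that it characterizes Asplund spaces. Iterating the principle yields purely metric formulas for the weak-star dentability index and the Szlenk index of any real Banach space. Hence neither index increases under Lipschitz quotient mappings, and both are Lipschitz invariants. It follows that Lipschitz isomorphic separable $C(K)$ spaces are linearly isomorphic. The method also shows that a Banach space which is a Lipschitz quotient of a closed subspace of $c_0$ embeds linearly into $c_0$.

## 1. INTRODUCTION

In [17], Mordukhovich and Shao proved that a Banach space is Asplund exactly when the extremal points of its systems of closed sets satisfy a generalized Euler equation. Their extremal principle passes from a geometric fact, that two sets touch, to a statement about nearly opposite normals in the dual space.

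Asplund spaces form a transfinite hierarchy, graded by the Szlenk index $\operatorname{Sz}(X)$ and by the weak-star dentability index $\operatorname{Dz}(X)$; see [15]. The condition $\operatorname{Dz}(X)\le\omega$ describes superreflexivity, and $\operatorname{Sz}(X)\le\omega$ describes the existence of an equivalent asymptotically uniformly smooth norm. Like the Euler equation, these indices are defined through the dual space. It is natural to ask whether the metric of $X$ determines them, and how they behave under Lipschitz mappings that are open at a linear rate (*Lipschitz quotient mappings*).

Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1] showed that Asplundity and superreflexivity pass to Lipschitz quotients. Godefroy, Kalton and Lancien [7, 8] showed that the condition $\operatorname{Sz}(X)\le\omega$ is preserved by Lipschitz, and even by uniform, homeomorphisms. For countable indices, Dutrieux [5] used descriptive set theory to bound the Szlenk index of a Lipschitz quotient of $X$ by a universal function of $\operatorname{Sz}(X)$. We refer to [2, 9] for surveys.

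Linearization is not available in general. The space $\ell_1$ is a Lipschitz quotient of $C[0,1]$ without being a linear one [13], and Lipschitz isomorphic separable spaces that are not linearly isomorphic have been announced in [18].

Here we read the extremal principle in the opposite direction and use touching as a substitute for closeness in the dual norm. This leads to two ordinal indices that make sense in every metric space. Our main theorem identifies them with $\operatorname{Dz}(X)$ and $\operatorname{Sz}(X)$ on every nonempty open subset of a Banach space $X$. Consequently
$$\operatorname{Dz}(Y)\le \operatorname{Dz}(X)\quad\text{and}\quad \operatorname{Sz}(Y)\le \operatorname{Sz}(X)$$
whenever a single-valued mapping from $X$ into a Banach space $Y$ is Lipschitz and linearly open around one point.

As an application, the Lipschitz classification of separable $C(K)$ spaces coincides with the linear one. The class of $c_0$ was separated from the others in [14]. We also show that Lipschitz quotients of subspaces of $c_0$ embed linearly into $c_0$, which was proved in [7] for Lipschitz isomorphisms. To our knowledge, the two inequalities and both applications are new in this generality.

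The proofs borrow several ideas. We attach convex sets to Lipschitz functions in the manner of Clarke [4] and of Ioffe's fans [11]. Comparing a segment with a broken line is standard in differentiability theory; see [19]. The use of finite-dimensional differentiability to reach a subspace of finite codimension is inspired by [12]. It takes the place of the Gorelik principle, which is applied to homeomorphisms in [7, 8].

## 2. CONSTRUCTIONS IN DUAL SPACES AND IN METRIC SPACES

All Banach spaces are real and nonzero. We write $B^*$ for the closed dual unit ball, $B_r(x)$ for a closed ball in any metric space, and $\operatorname{osc}_C u$ for the oscillation of a function $u$ on a set $C$.

Let $K\subset X^*$ be weak-star compact. A *slice* of $K$ is a set $\{\varphi\in K\mid \varphi(v)>a\}$ with $v\in X$ and $a\in\mathbf R$. For $\varepsilon>0$ define:

- $d_\varepsilon K$ as the set of $\varphi\in K$ such that every slice of $K$ containing $\varphi$ has diameter greater than $\varepsilon$;
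- $s_\varepsilon K$ in the same way, with relatively weak-star open sets instead of slices;
- $c_\varepsilon K$ as the weak-star closed convex hull of $s_\varepsilon K$.

These operations preserve inclusions. We iterate them transfinitely, taking intersections at limit ordinals. Let $\operatorname{Dz}(X,\varepsilon)$ be the least $\alpha$ with $d_\varepsilon^\alpha B^*=\emptyset$, or $\infty$ if there is none, and put $\operatorname{Dz}(X):=\sup_{\varepsilon>0}\operatorname{Dz}(X,\varepsilon)$. The Szlenk index $\operatorname{Sz}$ and the convex Szlenk index $\operatorname{Cz}$ are obtained likewise from $s_\varepsilon$ and $c_\varepsilon$.

We need the following results of the linear theory.

**2.1. Proposition.** *Let $X$ be a Banach space.*

*(a) (See [15].) Each of the conditions $\operatorname{Dz}(X)<\infty$ and $\operatorname{Sz}(X)<\infty$ is equivalent to Asplundity. In that case $\operatorname{Sz}(X)=\omega^\alpha$ for some ordinal $\alpha$. The Szlenk index is an isomorphic invariant and does not increase on passing to closed subspaces.*

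*(b) (Lancien, Procházka and Raja [16].) If $X$ is separable, then $\operatorname{Cz}(X)=\operatorname{Sz}(X)$.*

*(c) (Hájek and Schlumprecht [10] for countable $\alpha$, Causey [3] in general.) If $\operatorname{Sz}(X)\le\omega^\alpha$, then $\operatorname{Dz}(X)\le\omega^{1+\alpha}$. In particular, $\operatorname{Dz}(X)=\operatorname{Sz}(X)$ whenever $\operatorname{Sz}(X)\ge\omega^\omega$.*

Now let $U$ be a nonempty open subset of a metric space $M$, with balls taken in $M$. A mapping $f$ from $U$ into a metric space *covers at rate* $c>0$ if
$$f(B_r(x))\supset B_{cr}(f(x))\quad\text{whenever } B_r(x)\subset U. \tag{2.1}$$
A Lipschitz quotient mapping is a Lipschitz mapping that covers at some rate with $U=M$.

Let $\mathcal L(U)$ be the set of real $1$-Lipschitz functions on $U$. We call a pair $g_1,g_2\in\mathcal L(U)$ *$\varepsilon$-transversal* if $g_1-g_2\colon U\to\mathbf R$ covers at rate $\varepsilon$, and *$\varepsilon$-extremal* otherwise. The order of the two functions is immaterial. The next proposition explains the terminology.

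**2.2. Proposition.** *Let $U$ be open in a Banach space, let $g_1,g_2\in\mathcal L(U)$, and put $u:=g_1-g_2$. Consider the following property of a number $\gamma\ge0$:*
$$\text{for some }\bar x\in U,\text{ one of the functions }\pm u+\gamma\|\cdot-\bar x\|\text{ has a local minimum at }\bar x. \tag{2.2}$$
*If (2.2) holds with $\gamma<\varepsilon$, then the pair is $\varepsilon$-extremal. If the pair is $\varepsilon$-extremal, then (2.2) holds with $\gamma=2\varepsilon$.*

*Proof.* The first assertion follows by considering small balls around $\bar x$. For the second, take $B_r(z)\subset U$ on which $u$ omits a value within $\varepsilon r$ of $u(z)$. Since $u(B_r(z))$ is an interval, after a change of sign we have $u\ge u(z)-\varepsilon r$ on this ball. Ekeland's principle [6] gives $\bar x\in B_{r/2}(z)$ that minimizes $u+2\varepsilon\|\cdot-\bar x\|$ on $B_r(z)$. $\square$

When (2.2) holds with the plus sign, the epigraph of $g_1+\gamma\|\cdot-\bar x\|$ and the hypograph of $g_2+u(\bar x)$ form a locally extremal system in the sense of [17].

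A *slice* of a family $\mathcal G\subset\mathcal L(U)$ is a set
$$\{g\in\mathcal G\mid g(y)-g(x)>a\},\qquad x,y\in U,\ a\in\mathbf R.$$
Let $D_\varepsilon\mathcal G$ consist of those $g\in\mathcal G$ for which every slice containing $g$ contains an $\varepsilon$-transversal pair. Define $S_\varepsilon\mathcal G$ in the same way, with finite intersections of slices instead of slices.

Since all the functions are $1$-Lipschitz, a member $g$ of $\mathcal G$ lies in $S_\varepsilon\mathcal G$ if and only if, for every compact $C\subset U$ and every $\delta>0$,
$$\text{there is an $\varepsilon$-transversal pair } g_1,g_2\in\mathcal G\text{ with }\operatorname{osc}_C(g_i-g)\le\delta,\quad i=1,2. \tag{2.3}$$
It suffices to check (2.3) for the finite subsets $C$ of a fixed dense subset of $U$.

Both operations preserve inclusions, and $S_\varepsilon\mathcal G\subset D_\varepsilon\mathcal G$. Let $\operatorname{Dm}(U,\varepsilon)$ be the least $\alpha$ with $D_\varepsilon^\alpha\mathcal L(U)=\emptyset$, or $\infty$ if there is none. Define $\operatorname{Sm}(U,\varepsilon)$ likewise from $S_\varepsilon$. The suprema over $\varepsilon>0$ are the *metric indices* $\operatorname{Dm}(U)$ and $\operatorname{Sm}(U)$.

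**2.3. Proposition.** *Let $U$ and $V$ be nonempty open subsets of metric spaces $M$ and $N$. Suppose that $f\colon U\to N$ is Lipschitz with constant $L>0$, covers at rate $c$, and takes its values in $V$. Then*
$$\operatorname{Dm}(V,\varepsilon)\le \operatorname{Dm}(U,c\varepsilon/L),\qquad \operatorname{Sm}(V,\varepsilon)\le \operatorname{Sm}(U,c\varepsilon/L).$$

*Proof.* Define $T\colon\mathcal L(V)\to\mathcal L(U)$ by $Tg:=L^{-1}g\circ f$. If $B_r(x)\subset U$, then $B_{cr}(f(x))\subset f(B_r(x))\subset V$. Hence $T$ maps $\varepsilon$-transversal pairs to $(c\varepsilon/L)$-transversal pairs.

Suppose that $T\mathcal G\subset\mathcal H$. The preimage in $\mathcal G$ of the slice of $\mathcal H$ given by $(x,y,a)$ is the slice given by $(f(x),f(y),La)$. Therefore $T(D_\varepsilon\mathcal G)\subset D_{c\varepsilon/L}\mathcal H$ and $T(S_\varepsilon\mathcal G)\subset S_{c\varepsilon/L}\mathcal H$. Transfinite induction completes the proof. $\square$

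## 3. METRIC EXTREMAL CHARACTERIZATIONS

**3.1. Definition.** The *metric extremal principle* holds on $U$ if, for every $\varepsilon>0$, every nonempty family $\mathcal G\subset\mathcal L(U)$ has a nonempty slice in which all pairs are $\varepsilon$-extremal.

Thus a lower bound on a single increment $g(y)-g(x)$ forces any two members of the family to touch approximately. The index $\operatorname{Dm}(U)$ counts how many times the principle must be applied to exhaust $\mathcal L(U)$. Our main result is the following.

**3.2. Theorem.** *Let $U$ be a nonempty open subset of a Banach space $X$. For every $\varepsilon>0$,*
$$\operatorname{Dz}(X,\varepsilon)\le \operatorname{Dm}(U,\varepsilon)\le \operatorname{Dz}(X,\varepsilon/3), \tag{3.1}$$
$$\operatorname{Sz}(X,\varepsilon)\le \operatorname{Sm}(U,\varepsilon)\le \operatorname{Cz}(X,\varepsilon/18). \tag{3.2}$$
*Moreover,*
$$\operatorname{Dm}(U)=\operatorname{Dz}(X)\quad\text{and}\quad \operatorname{Sm}(U)=\operatorname{Sz}(X), \tag{3.3}$$
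*and the metric extremal principle holds on $U$ if and only if $X$ is an Asplund space.*

The proof is given in Section 4. By [17, Theorem 3.2], the metric extremal principle in a Banach space is therefore equivalent to the extremal principle with Fréchet normals.

**3.3. Corollary.** *Let $X$ and $Y$ be Banach spaces, and let $U\subset X$ be nonempty and open. Suppose that $f\colon U\to Y$ is Lipschitz with constant $L$ and covers at rate $c$. Then*
$$\operatorname{Dz}(Y,\varepsilon)\le \operatorname{Dz}\Big(X,\frac{c\varepsilon}{3L}\Big)\quad\forall\varepsilon>0,\qquad \operatorname{Dz}(Y)\le \operatorname{Dz}(X),\qquad \operatorname{Sz}(Y)\le \operatorname{Sz}(X).$$
*If a nonempty open subset of $X$ is bi-Lipschitz homeomorphic to an open subset of $Y$, then $\operatorname{Dz}(X)=\operatorname{Dz}(Y)$ and $\operatorname{Sz}(X)=\operatorname{Sz}(Y)$.*

*Proof.* Combine Theorem 3.2 with Proposition 2.3 for $V=Y$. A bi-Lipschitz homeomorphism between open sets covers on a sufficiently small open ball, and so does its inverse. $\square$

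The corollary has no analogue for uniform homeomorphisms, which do not even preserve Asplundity by an example of Ribe; see [9, Theorem 3.2].

**3.4. Corollary.** *For infinite compact metric spaces $K_1$ and $K_2$, the following are equivalent:*

*(i) $C(K_2)$ is a Lipschitz quotient of $C(K_1)$.*

*(ii) $\operatorname{Sz}(C(K_2))\le \operatorname{Sz}(C(K_1))$.*

*(iii) There is a bounded linear operator from $C(K_1)$ onto $C(K_2)$.*

*Furthermore, $C(K_1)$ and $C(K_2)$ are Lipschitz isomorphic if and only if they are linearly isomorphic.*

*Proof.* We use the theorems of Bessaga–Pełczyński, Samuel and Milutin, all presented in [20]. If a compact metric space $K$ is countably infinite, then $C(K)$ is isomorphic to $C([0,\omega^{\omega^\alpha}])$ for some countable $\alpha$, and the Szlenk index of this space is $\omega^{\alpha+1}$. If $K$ is uncountable, then $C(K)$ is isomorphic to $C[0,1]$, whose index is $\infty$. So the Szlenk index determines the isomorphism class, and the last assertion follows from Corollary 3.3.

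The same corollary gives (i)$\Rightarrow$(ii). Under (ii), the model compact space for $K_2$ embeds homeomorphically into the one for $K_1$, and the restriction operator yields (iii). The open mapping theorem gives (iii)$\Rightarrow$(i). $\square$

The last assertion also holds when one of the compact spaces is finite, by invariance of dimension.

At the first level of the hierarchy, our argument produces an explicit norm. Recall the modulus of asymptotic uniform smoothness
$$\bar\rho_X(\tau):=\sup_{\|v\|=1}\ \inf_{Z}\ \sup_{h\in Z,\ \|h\|\le\tau}\|v+h\|-1,$$
where $Z$ runs over the closed subspaces of finite codimension in $X$. The norm below was used for Lipschitz isomorphisms in [7].

**3.5. Theorem.** *Let $U$ be an open ball in $X$, and let $f\colon U\to Y$ be Lipschitz with constant $L$ and cover at rate $c$. Denote by $|y^*|$ the Lipschitz constant of $y^*\circ f$. Then $|\cdot|$ is a dual norm on $Y^*$ with $c\|\cdot\|\le|\cdot|\le L\|\cdot\|$. If $|y^*|=1$ and $(z_i^*)$ is a bounded weak-star null net with $\|z_i^*\|>\varepsilon>0$, then*
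$$\liminf_i|y^*+z_i^*|\ \ge\ 1+\frac{c\varepsilon\tau/3-2\bar\rho_X(\tau)}{1+\bar\rho_X(\tau)}\qquad\forall\tau>0. \tag{3.4}$$

This is also proved in Section 4. It gives a nonlinear version of the Johnson–Zippin theorem that quotients of $c_0$ embed into $c_0$.

**3.6. Corollary.** *If a Banach space $Y$ is a Lipschitz quotient of a closed subspace $X$ of $c_0$, then $Y$ is linearly isomorphic to a subspace of $c_0$.*

*Proof.* The space $Y$ is separable, and $\bar\rho_X(1)=0$. Apply (3.4) with $\tau=1$. Homogeneity and passage to subsequences give
$$\limsup_n|y^*+z_n^*|\ge|y^*|+\frac{c}{3L}\limsup_n|z_n^*|$$
for every $y^*\ne0$ and every weak-star null sequence $(z_n^*)$. For $y^*=0$ the inequality holds because $c\le L$. By [7, Theorem 2.4], a separable Banach space whose dual norm satisfies such an inequality with a positive constant embeds linearly into $c_0$. $\square$

## 4. PROOFS OF THE THEOREMS

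Let $U$ be a nonempty open subset of $X$. For a Lipschitz function $g$ on $U$, put
$$q_g(v):=\sup\Big\{\frac{g(x+tv)-g(x)}{t}\ \Big|\ t>0,\ [x,x+tv]\subset U\Big\},\qquad v\in X.$$
If the difference quotient over a segment exceeds $a$, then for each $n$ the same is true over one of its $n$ equal parts. Hence an inequality $q_g(v)>a$ is witnessed by arbitrarily short segments within a fixed compact subset of $U$. If $v=v_1+v_2$, then for such a short segment the triangle with vertices $x$, $x+tv_1$, $x+tv$ lies in $U$. It follows that $q_g$ is sublinear.

For a nonempty family $\mathcal G\subset\mathcal L(U)$, set
$$q_{\mathcal G}:=\sup_{g\in\mathcal G}q_g,\qquad K(\mathcal G):=\{\varphi\in X^*\mid \varphi\le q_{\mathcal G}\}.$$
By the Hahn–Banach theorem, $K(\mathcal G)$ is a nonempty weak-star compact convex subset of $B^*$ with support function $q_{\mathcal G}$. We put $K(\emptyset):=\emptyset$. The correspondence $\mathcal G\mapsto K(\mathcal G)$ preserves inclusions.

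Our aim is to show that this correspondence carries the metric derivations into the linear ones. We begin with an upper estimate for second differences of support functions.

**4.1. Lemma.** *Let $K\subset X^*$ be nonempty, convex and weak-star compact, with support function $q$. Let $\theta:=q(v)-a>0$, let $\eta>0$, and let $Z$ be a subspace of $X$. Assume that $(\varphi-\psi)(h)\le\eta\|h\|$ for all $h\in Z$ and all $\varphi,\psi$ in the slice $\{\varphi\in K\mid\varphi(v)>a\}$. Then*
$$q(v+h)+q(v-h)\le 2a+3\theta\quad\text{for all }h\in Z\text{ with }\|h\|\le\theta/\eta. \tag{4.1}$$

*Proof.* Choose $\varphi_0,\varphi_+,\varphi_-\in K$ at which $q(v)$, $q(v+h)$, $q(v-h)$ are attained. Put
$$d:=2q(v)-\varphi_+(v)-\varphi_-(v)\ge0,\qquad\lambda:=\frac{\theta}{\theta+d}.$$
Since $\lambda d<\theta$, both functionals $(1-\lambda)\varphi_0+\lambda\varphi_\pm$ belong to the slice. Thus $\lambda(\varphi_+-\varphi_-)(h)\le\theta$, that is, $(\varphi_+-\varphi_-)(h)\le\theta+d$. Therefore
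$$q(v+h)+q(v-h)=2q(v)-d+(\varphi_+-\varphi_-)(h)\le2q(v)+\theta=2a+3\theta.\qquad\square$$

Covering will provide the opposite estimate. For the Szlenk index, the increment $h$ must lie in a prescribed subspace of finite codimension, whereas (2.1) gives no control of its direction. We remove the unwanted finite-dimensional component by translating the whole segment. Near a point of finite-dimensional differentiability, this hardly changes the increment of $g$ along the segment.

**4.2. Lemma.** *Let $g$ be Lipschitz on $U$, let $q_g(v)>a$, let $Z\subset X$ be a closed subspace of finite codimension, and let $R>0$. Then there are a compact set $C\subset U$ and $\delta>0$ with the following property. If $g_1,g_2$ are Lipschitz on $U$, if $\operatorname{osc}_C(g_i-g)\le\delta$ for $i=1,2$, and if $g_1-g_2$ covers at rate $\varepsilon$, then*
$$q_{g_1}(v+h)+q_{g_2}(v-h)>2a+\varepsilon R\quad\text{for some }h\in Z\text{ with }\|h\|\le3R. \tag{4.2}$$

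*Proof.* Take a finite $1/4$-net in the unit ball of $X/Z$ and lift its elements to vectors of norm at most $3/2$. Let $E$ be the span of these vectors and $v$. Successive approximation shows that every $w\in X$ can be written as
$$w=e+h,\qquad e\in E,\quad h\in Z,\quad\|e\|\le2\|w\|. \tag{4.3}$$

Fix $b$ with $a<b<q_g(v)$, and a segment $[x,x+\tau v]\subset U$ with $g(x+\tau v)-g(x)>\tau b$. Both conditions persist when $x$ is replaced by a nearby point $x'\in x+E$. By the theorems of Rademacher and Fubini, we may choose $x'$ so that the restriction of $g$ to $(x+E)\cap U$ is differentiable at $x'+sv$ for almost every $s\in[0,\tau]$. Integrating in $s$, we find $x_0\in U$ at which this restriction has a Fréchet derivative $\ell\in E^*$ with $\ell(v)>b$.

Put $R':=2R+\|v\|$. For a sufficiently small $t>0$ we have $B_{tR'}(x_0)\subset U$ and
$$g(x_0+te+tv)-g(x_0+te-tv)>2tb\quad\text{for all }e\in E\text{ with }\|e\|\le2R. \tag{4.4}$$
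Fix such a $t$ and set
$$C:=(x_0+E)\cap B_{tR'}(x_0),\qquad\delta:=t(b-a)/2.$$

Let $g_1,g_2$ be as in the statement, and put $u:=g_1-g_2$. By covering, there is $w$ with $\|w\|\le R$ and $u(x_0+tw)=u(x_0)+\varepsilon Rt$. Decompose $w=e+h$ as in (4.3), so that $\|e\|\le 2R$ and $\|h\|\le3R$. Consider the points
$$p_\pm:=x_0+te\pm tv\in C,\qquad z:=x_0+tw.$$
They lie in the ball $B_{tR'}(x_0)\subset U$, and $z-p_-=t(v+h)$, $p_+-z=t(v-h)$. Using $\operatorname{osc}_Cu\le2\delta$ and (4.4), we obtain
$$\begin{aligned}
t\big(q_{g_1}(v+h)+q_{g_2}(v-h)\big)&\ge g_1(z)-g_1(p_-)+g_2(p_+)-g_2(z)\\
&=\big(u(z)-u(p_-)\big)+\big(g_2(p_+)-g_2(p_-)\big)\\
&>(\varepsilon Rt-2\delta)+(2tb-\delta)\\
&>t(2a+\varepsilon R).
\end{aligned}$$
This is (4.2). $\square$

**4.3. Lemma.** *For every $\mathcal G\subset\mathcal L(U)$ and $\varepsilon>0$,*
$$K(D_\varepsilon\mathcal G)\subset d_{\varepsilon/3}K(\mathcal G)\quad\text{and}\quad K(S_\varepsilon\mathcal G)\subset c_{\varepsilon/18}K(\mathcal G). \tag{4.5}$$

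*Proof.* We may assume that $\mathcal G\ne\emptyset$. Write $K:=K(\mathcal G)$ and $q:=q_{\mathcal G}$.

Suppose that some $\varphi\in K(D_\varepsilon\mathcal G)$ belongs to a slice $\{\psi\in K\mid\psi(v)>a\}$ of diameter at most $\varepsilon/3$. Put $\theta:=q(v)-a>0$ and $R:=3\theta/\varepsilon$. Since $\varphi(v)>a$, there is $g\in D_\varepsilon\mathcal G$ with $q_g(v)>a$. Passing to a short segment, we find $m\in U$ and $t>0$ such that
$$g(m+tv)-g(m-tv)>2ta\quad\text{and}\quad B_{t(R+\|v\|)}(m)\subset U.$$
The first condition defines a slice of $\mathcal G$ containing $g$. This slice contains an $\varepsilon$-transversal pair $g_1,g_2$.

The quantity
$$A:=g_1(m)-g_1(m-tv)+g_2(m+tv)-g_2(m)$$
and the one obtained from it by interchanging $g_1$ and $g_2$ have sum greater than $4ta$. So we may assume that $A>2ta$. By covering, choose $h$ with $\|h\|\le R$ and
$$(g_1-g_2)(m+th)=(g_1-g_2)(m)+\varepsilon Rt.$$
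Then
$$\begin{aligned}
t\big(q(v+h)+q(v-h)\big)&\ge g_1(m+th)-g_1(m-tv)+g_2(m+tv)-g_2(m+th)\\
&=A+\varepsilon Rt>t(2a+3\theta).
\end{aligned}$$
This contradicts Lemma 4.1 with $Z=X$ and $\eta=\varepsilon/3$. The first inclusion follows.

Now suppose that $\varphi\in K(S_\varepsilon\mathcal G)\setminus c_{\varepsilon/18}K$. By separation, there are $v$ and $a$ such that $\varphi(v)>a$ and the weak-star compact set
$$P:=\{\psi\in K\mid\psi(v)\ge a\}$$
is disjoint from $s_{\varepsilon/18}K$. (If the latter set is empty, take $v=0$ and $a=-1$.) By compactness, there are $\varphi_1,\dots,\varphi_n\in P$ such that each point of $P$ is within $\varepsilon/18$ of one of them. Let $Z:=\bigcap_j\ker\varphi_j$. Then the hypothesis of Lemma 4.1 holds with $\eta=\varepsilon/9$.

Again put $\theta:=q(v)-a$ and $R:=3\theta/\varepsilon$, so that $3R=\theta/\eta$. Choose $g\in S_\varepsilon\mathcal G$ with $q_g(v)>a$, and take $C$ and $\delta$ from Lemma 4.2. Property (2.3) supplies a pair $g_1,g_2\in\mathcal G$ to which that lemma applies. Thus
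$$q(v+h)+q(v-h)>2a+\varepsilon R=2a+3\theta$$
for some $h\in Z$ with $\|h\|\le\theta/\eta$. This contradicts (4.1). $\square$

*Proof of Theorem 3.2.* We start with the lower bounds in (3.1) and (3.2). Restriction to $U$ maps $B^*$ into $\mathcal L(U)$, and preimages of slices under this map are slices. If $\varphi,\psi\in B^*$ and $\|\varphi-\psi\|>\varepsilon$, then their restrictions are $\varepsilon$-transversal. By transfinite induction, restriction maps $d_\varepsilon^\alpha B^*$ into $D_\varepsilon^\alpha\mathcal L(U)$ and $s_\varepsilon^\alpha B^*$ into $S_\varepsilon^\alpha\mathcal L(U)$. This proves both lower bounds.

For the upper bounds, we claim that for every ordinal $\alpha$,
$$K\big(D_\varepsilon^\alpha\mathcal L(U)\big)\subset d_{\varepsilon/3}^\alpha B^*,\qquad K\big(S_\varepsilon^\alpha\mathcal L(U)\big)\subset c_{\varepsilon/18}^\alpha B^*.$$
This is clear for $\alpha=0$. The successor step follows from Lemma 4.3 and the monotonicity of the derivations. The limit step follows from the monotonicity of $K(\cdot)$. Since $K(\mathcal G)$ is empty only when $\mathcal G$ is, (3.1) and (3.2) are proved.

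In particular, $\operatorname{Dm}(U)=\operatorname{Dz}(X)$ and $\operatorname{Sm}(U)\ge\operatorname{Sz}(X)$. We next show that $\operatorname{Sm}(U)\le\operatorname{Sz}(X)$. For separable $X$, this follows from (3.2) and Proposition 2.1(b). If $\operatorname{Sz}(X)$ is uncountable or equals $\infty$, then Proposition 2.1(c) gives
$$\operatorname{Sm}(U)\le\operatorname{Dm}(U)=\operatorname{Dz}(X)=\operatorname{Sz}(X).$$

In the remaining case, $\alpha:=\operatorname{Sz}(X)$ is countable, and we use separable reduction. By Proposition 2.3 applied to an inclusion, shrinking $U$ cannot decrease $\operatorname{Sm}(U)$. After a translation, we may thus assume that $U$ is an open ball centered at the origin.

Put $\mathcal G_\beta:=S_\varepsilon^\beta\mathcal L(U)$, and suppose that $\mathcal G_\alpha\ne\emptyset$ for some $\varepsilon>0$. By adding witnesses in countably many steps, we construct a countable family $\mathcal H\subset\mathcal L(U)$ that meets $\mathcal G_\alpha$, and a countable nonzero $\mathbf Q$-linear subspace $Q\subset X$, with the following properties.

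1. If $\beta<\alpha$, $g\in\mathcal H\cap\mathcal G_{\beta+1}$, $C\subset Q\cap U$ is finite, and $\delta>0$ is rational, then there is an $\varepsilon$-transversal pair $g_1,g_2\in\mathcal H\cap\mathcal G_\beta$ with $\operatorname{osc}_C(g_i-g)\le\delta$.
2. If $g_1,g_2\in\mathcal H$ are $\varepsilon$-transversal, $x\in Q$, $r>0$ is rational, and $B_r(x)\subset U$, then $g_1-g_2$ takes both values $(g_1-g_2)(x)\pm\varepsilon r$ on $Q\cap B_r(x)$.

Let $X_1$ be the closure of $Q$, and put $U_1:=U\cap X_1$. If a closed ball of $X_1$ lies in $U_1$, then the ball of $X$ with the same center and radius lies in $U$. Hence property 2, continuity and the intermediate value theorem show that $\varepsilon$-transversal pairs in $\mathcal H$ restrict to $(\varepsilon/2)$-transversal pairs on $U_1$. Property 1 and induction on $\beta\le\alpha$ now give
$$g|_{U_1}\in S_{\varepsilon/2}^\beta\mathcal L(U_1)\quad\text{for all }g\in\mathcal H\cap\mathcal G_\beta.$$
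Thus $\operatorname{Sm}(U_1)>\alpha$. But the separable case yields $\operatorname{Sm}(U_1)=\operatorname{Sz}(X_1)\le\alpha$. This contradiction establishes (3.3).

Finally, the metric extremal principle says that $D_\varepsilon\mathcal G\ne\mathcal G$ for every nonempty $\mathcal G$ and every $\varepsilon>0$. If this holds, the families $D_\varepsilon^\alpha\mathcal L(U)$ decrease strictly until they become empty. If it fails, a nonempty family fixed by some $D_\varepsilon$ is contained in every $D_\varepsilon^\alpha\mathcal L(U)$. So the principle is equivalent to $\operatorname{Dm}(U)<\infty$. By (3.3) and Proposition 2.1(a), this is equivalent to Asplundity of $X$. $\square$

*Proof of Theorem 3.5.* The function $|\cdot|$ is a supremum of weak-star continuous seminorms, and $|\cdot|\le L\|\cdot\|$. If $\|z^*\|>\varepsilon$, then $z^*\circ f$ covers at rate $c\varepsilon$. Hence $|\cdot|\ge c\|\cdot\|$, and $|\cdot|$ is an equivalent dual norm.

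Let $y^*$ and $(z_i^*)$ be as in the statement, and put $g:=y^*\circ f$. Fix $\tau>0$, $a<1$ and $\rho>\bar\rho_X(\tau)$. Since $U$ is convex and $|y^*|=1$, there is a unit vector $v$ with $q_g(v)>a$. Choose a closed subspace $Z$ of finite codimension such that $\|v+h\|\le1+\rho$ for all $h\in Z$ with $\|h\|\le\tau$. Take $C$ and $\delta$ from Lemma 4.2 with $R=\tau/3$.

The net $(z_i^*)$ tends to zero uniformly on the compact set $f(C)$. So the lemma eventually applies to $g_1:=(y^*+z_i^*)\circ f$ and $g_2:=g$, whose difference covers at rate $c\varepsilon$. From (4.2) we get
$$\big(|y^*+z_i^*|+1\big)(1+\rho)>2a+c\varepsilon\tau/3.$$
Taking the lower limit in $i$, and then letting $a\uparrow1$ and $\rho\downarrow\bar\rho_X(\tau)$, we arrive at (3.4). $\square$
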